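# A short proof of the equivalence between Bernoulli and log-linear HMM classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli HMMs (BHMMs) are generative classifiers for binary images of handwritten words, and log-linear HMMs (LLHMMs) are their discriminative counterparts. Giménez, Andrés-Ferrer and Juan (2014) showed that, for a finite lexicon and prototype entries strictly between 0 and 1, the two families define the same classifiers. Their proof normalizes the parameters in three stages and uses the Perron–Frobenius theorem. We give a shorter proof, in which a single equation for a random walk yields the transitions, mixture coefficients and prototypes together. It streamlines the known method of discounting and weight pushing, and needs no eigenvalue, convergence estimate or connectivity assumption. The conversion preserves all posteriors and allows forbidden transitions, provided the log-linear score is not identically zero.

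*Keywords:* Bernoulli HMM, log-linear HMM, model equivalence, weight pushing

## 1. Introduction

A BHMM classifier models each word by concatenating character HMMs whose states emit binary vectors from Bernoulli mixtures. Its parameters are probabilities. An LLHMM has the same structure, but no normalization constraints. The main theorem of Giménez et al. (2014, Sec. 4) says that this freedom produces no new classifiers. The difficulty is to restore the constraints with one set of character parameters that works for all words and all input lengths.

Giménez et al. (2014) first normalize the emissions, then the transitions, and then the word priors, passing correction factors from each stage to the next. For the transitions they follow Heigold et al. (2008) and use a Perron–Frobenius eigenvector of a matrix that joins all characters. Related equivalences appear in Heigold et al. (2011). The backward recursion of Azeraf et al. (2021) is more elementary, but its transitions depend on the position and the input length, so it does not give a BHMM.

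The shortest existing route that we know of comes from weighted grammars and automata. A model of finite total weight can be normalized by *weight pushing* (Abney et al., 1999; Chi, 1999; Mohri and Riley, 2001), which in probability is the *h*-transform (Doob, 1957). A model of infinite total weight can first be *discounted* by a constant per input symbol, which leaves its posteriors unchanged (Smith and Johnson, 2007). Agarwal and Thakkar (2026) give a recent treatment for automata. These last two papers are the closest to ours. Both ideas are taken from this literature, and our contribution is to remove the supporting steps around them:

1. We treat pixels, components and transitions as edges of one graph per character, so the emissions need no normalization stage of their own.
2. We choose the discount so that the normalizers are probabilities. No growth bound or spectral argument is then needed to show that they exist.
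3. We write the reweighting without division, so the normalizers need not be proved positive.

Secs. 2 and 3 define the models, and Sec. 4 states and proves the equivalence without using any of the cited results. Sec. 5 compares the proof with earlier ones and examines its hypotheses. Sec. 6 concludes.

## 2. Bernoulli HMM Classifier

Fix a finite alphabet, a finite lexicon $W$ of nonempty words, and a dimension $D\ge1$. Each character $c$ has regular states $1,\dots,M_c$, an initial state $I$ and a final state $F$. Its regular state $q$ has $K_{cq}$ mixture components, where $M_c,K_{cq}\ge1$. A *transition* is a pair $(q,q')\neq(I,F)$ with $q\ne F$ and $q'\neq I$. This architecture is the same for both classifiers.

A BHMM $\theta$ consists of the following parameters:

- a probability distribution $\pi$ on $W$;
- transition distributions $a_c(q,\cdot)$;
- mixture distributions $\tau_{cq}(\cdot)$;
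- prototype entries $p_{cqkd}\in[0,1]$.

Let $O=(\mathbf o_1,\dots,\mathbf o_T)$ be a sequence of frames $\mathbf o_t\in\{0,1\}^D$, and let $S=(s_1,\dots,s_L)\in W$. An *alignment* $z$ of $O$ with $S$ consists of a segmentation $1=i_1<\dots<i_{L+1}=T+1$, together with a regular state $q_t$ and a component $k_t$ for each frame. For $i_l\le t<i_{l+1}$, these belong to the character $c_t=s_l$. Put $q'_t=F$ if frame $t$ ends its segment, and $q'_t=q_{t+1}$ otherwise. Then

$$
p_\theta(O,S,z)=\pi_S\prod_{l=1}^L a_{s_l}(I,q_{i_l})\prod_{t=1}^T\Big[a_{c_t}(q_t,q'_t)\,\tau_{c_tq_t}(k_t)\prod_{d=1}^D p_{c_tq_tk_td}^{\,o_{td}}(1-p_{c_tq_tk_td})^{1-o_{td}}\Big].\tag{1}
$$

The classifier selects the words that maximize $\sum_z p_\theta(O,S,z)$.

## 3. Log-linear HMM Classifier

### 3.1. Scores and Decision Rule

An LLHMM $\lambda$ has one parameter for each word, transition, component and prototype entry. Its score is

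$$
g_\lambda(O,S,z)=\exp\Big(\lambda_S+\sum_{l=1}^L\lambda^a_{s_lIq_{i_l}}+\sum_{t=1}^T\Big[\lambda^a_{c_tq_tq'_t}+\lambda^\tau_{c_tq_tk_t}+\sum_{d=1}^D o_{td}\,\lambda^p_{c_tq_tk_td}\Big]\Big).\tag{2}
$$

The posterior $p_\lambda(S,z\mid O)$ is this score divided by its sum over $S$ and $z$, whenever that sum is nonzero. The classifier therefore selects the words that maximize $\sum_z g_\lambda(O,S,z)$.

With real parameters, (2) is the model of Giménez et al. (2014). We also let word, transition and component parameters equal $-\infty$, with $\exp(-\infty)=0$. This includes restricted topologies, such as left-to-right models.

### 3.2. Character Graphs

To produce a frame, a character chooses a component, then $D$ bits, and then a transition. We record these choices in a directed graph $G_c$. Its vertices are $I_c$, $F_c$ and, for each regular state $q$, the vertices $q^{\rm in}$, $q^{\rm out}$ and $(q,k,d)$, with $1\le k\le K_{cq}$ and $1\le d\le D$. Write $I^{\rm out}=I_c$, $F^{\rm in}=F_c$ and $(q,k,D+1)=q^{\rm out}$. The edges, and their weights in each model, are as follows.

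| Choice | Edge $e$ | BHMM weight $\theta(e)$ | LLHMM weight $w(e)$ |
|---|---|---|---|
| transition $(q,q')$ | $q^{\rm out}\to (q')^{\rm in}$ | $a_c(q,q')$ | $\exp\lambda^a_{cqq'}$ |
| component $k$ | $q^{\rm in}\to(q,k,1)$ | $\tau_{cq}(k)$ | $\exp\lambda^\tau_{cqk}$ |
| bit $d$ is 1 | $(q,k,d)\to(q,k,d+1)$ | $p_{cqkd}$ | $\exp\lambda^p_{cqkd}$ |
| bit $d$ is 0 | a second edge with the same ends | $1-p_{cqkd}$ | $1$ |

Every vertex except $F_c$ has outgoing edges. By the third column, *specifying a BHMM is the same as specifying a prior on $W$ and a probability distribution on the edges leaving each non-final vertex.*

For a given word $S$, the pairs $(O,z)$ correspond one-to-one to sequences of paths $\gamma_1,\dots,\gamma_L$, where $\gamma_l$ goes from $I_{s_l}$ to $F_{s_l}$ and may repeat vertices. Each character contributes one entry edge and each frame contributes $D+2$ edges, so the paths have $L+(D+2)T$ edges in total. Defining the weight of a path as the product of its edge weights, (1) and (2) read

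$$
p_\theta(O,S,z)=\pi_S\prod_l\theta(\gamma_l),\qquad g_\lambda(O,S,z)=\exp(\lambda_S)\prod_l w(\gamma_l).\tag{3}
$$

## 4. Equivalence of the Two Classifiers

**Theorem.** *Fix an architecture as in Sec. 2.*

*(a) For every BHMM $\theta$ with prototype entries in $(0,1)$, there is an LLHMM $\lambda$ with $g_\lambda=p_\theta$. If all parameters of $\theta$ are positive, then $\lambda$ is real.*

*(b) For every LLHMM $\lambda$ whose score is not identically zero, there are a BHMM $\theta$ with prototype entries in $(0,1)$ and constants $\rho,Z>0$ such that*

$$
p_\theta(O,S,z)=\frac{\rho^T}{Z}\,g_\lambda(O,S,z)\qquad\text{for all }O,S,z.\tag{4}
$$

*If $\lambda$ is real, the hypothesis holds automatically and all parameters of $\theta$ are positive.*

In both parts, the scores differ by a positive factor that does not depend on $S$ or $z$. The two posteriors are thus defined for the same inputs, and are equal. In particular, for each such input,

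$$
\arg\max_{S\in W}p_\theta(O,S)=\arg\max_{S\in W}p_\lambda(S\mid O),
$$

which is the equivalence stated in Eq. (34) of Giménez et al. (2014). The condition on the prototypes is implicit in their Eq. (21), and Sec. 5.3 shows that it cannot be dropped.

### 4.1. From BHMMs to LLHMMs

This direction is the usual change of variables, as in the original paper. Set

$$
\lambda_S=\log\pi_S,\qquad\lambda^a_{cqq'}=\log a_c(q,q'),
$$

$$
\lambda^\tau_{cqk}=\log\tau_{cq}(k)+\sum_d\log(1-p_{cqkd}),\qquad\lambda^p_{cqkd}=\log\frac{p_{cqkd}}{1-p_{cqkd}}.
$$

Since $p^o(1-p)^{1-o}=(1-p)\big(p/(1-p)\big)^o$, expression (2) equals (1). This proves (a).

### 4.2. From LLHMMs to BHMMs

Let $\varepsilon=1/(1+\sum_e w(e))$, where the sum runs over the edges of all the graphs. Consider a random walk on $G_c$ that stops at $F_c$. At any other vertex, it follows each outgoing edge $e$ with probability $\varepsilon w(e)$, and is killed with the remaining probability.

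Let $h(x)$ be the probability that the walk started at $x$ reaches $F_c$. Then $h(F_c)=1$, and conditioning on the first step gives

$$
h(x)=\sum_{e:\,x\to y}\varepsilon\,w(e)\,h(y)\qquad(x\ne F_c).\tag{5}
$$

Hence there is a probability distribution $\theta$ on the edges leaving $x$ such that

$$
h(x)\,\theta(e)=\varepsilon\,w(e)\,h(y)\qquad\text{for each edge }e:x\to y.\tag{6}
$$

Indeed, if $h(x)>0$, divide the terms of (5) by $h(x)$. If $h(x)=0$, all those terms vanish, and we take the uniform distribution.

Let $\gamma$ be a path of $n$ edges from $I_c$ to $F_c$. Applying (6) to its edges in order moves the factor $h$ to the end of the path, where it equals 1:

$$
h(I_c)\,\theta(\gamma)=\varepsilon^{n}\,w(\gamma).\tag{7}
$$

Put $u_S=\exp(\lambda_S)\,\varepsilon^{-L}\prod_l h(I_{s_l})$. Multiplying (7) over the paths of any $(O,S,z)$, which have $L+(D+2)T$ edges in total, gives

$$
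u_S\prod_l\theta(\gamma_l)=\varepsilon^{(D+2)T}\,g_\lambda(O,S,z).\tag{8}
$$

The right-hand side is positive for some $(O,S,z)$, so $Z=\sum_{S\in W}u_S>0$. The prior $\pi_S=u_S/Z$ and the distributions in (6) form a BHMM. Dividing (8) by $Z$ and using (3) gives (4), with $\rho=\varepsilon^{D+2}$.

It remains to read off the ranges of the parameters. The two edges for a bit have the same ends and positive weights, so both receive positive probability. If $\lambda$ is real, all edges have positive weight and every vertex has a path to $F_c$, so $h$, $\theta$ and $\pi$ are positive. This proves (b). ∎

## 5. Discussion

Nothing in this section is needed for the proof.

### 5.1. Comparison with Earlier Proofs

The table compares the argument with the original proof and with the general method in the form given by Agarwal and Thakkar (2026).

| Task | Giménez et al. (2014) | Agarwal and Thakkar (2026) | This paper |
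|---|---|---|---|
| Recover Bernoulli mixtures | Separate stage, with one unknown multiplier per state | Not treated; must be checked in addition | Included in (6) |
| Show that normalizers exist | Perron–Frobenius theorem for a global matrix | Rescaling by the spectral radius, and a Neumann series (Def. 23, Prop. 11) | They are defined as probabilities |
| Justify dividing by them | Positivity of the eigenvector, which rests on irreducibility | Restriction to trim automata (Lemma 14) | Not needed for (7) |

Smith and Johnson (2007) also avoid eigenvectors, but they bound the growth of the total weight with the input length before applying the renormalization theorem for finite total weight. The cancellation along paths in (7) is common to all these arguments.

The graphs of Sec. 3.2 also have precedents. Goodman (2002) encodes log-linear weights by chains of auxiliary HMM states, and Zhao et al. (2015) normalize mixtures of products by passing weights through an acyclic network. Here the auxiliary vertices serve only the proof, and the resulting BHMM has exactly the original states and components.

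### 5.2. The Resulting Parameters

The BHMM of Sec. 4.2 is a proper distribution. Summing (7) over all paths gives $h(I_c)\sum_\gamma\theta(\gamma)=h(I_c)$. Every character of a word with positive prior has $h(I_c)>0$, and therefore terminates with probability one.

If $F_c$ can be reached from every vertex along edges of positive weight, then $h>0$ on $G_c$. In that case (6) shows that $\theta(e)=0$ exactly when $w(e)=0$. Thus the usual left-to-right topologies are preserved.

For real $\lambda$, put $m_{cqk}=\exp(\lambda^\tau_{cqk})\prod_d(1+\exp\lambda^p_{cqkd})$ and $m_{cq}=\sum_k m_{cqk}$. Write $v_c(q)=h(q^{\rm in})$ in $G_c$, so that $v_c(F)=1$. Equations (5) and (6) give

$$
p_{cqkd}=\frac{\exp\lambda^p_{cqkd}}{1+\exp\lambda^p_{cqkd}},\qquad
\tau_{cq}(k)=\frac{m_{cqk}}{m_{cq}},\qquad
a_c(q,q')=\frac{\exp(\lambda^a_{cqq'})\,v_c(q')}{\sum_r\exp(\lambda^a_{cqr})\,v_c(r)},
$$

where

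$$
v_c(q)=\rho\,m_{cq}\sum_{q'}\exp(\lambda^a_{cqq'})\,v_c(q')\qquad(1\le q\le M_c).\tag{9}
$$

Equation (9) is the eigenvector equation (51) of the original paper at the regular states, with $1/\rho$ in place of the eigenvalue. The eigenvalue was forced there by additional equations at the final states, which the theorem does not require.

### 5.3. Prototypes on the Boundary

Without its hypothesis, part (a) fails even at the level of decisions. Take $D=1$ and two one-letter words $A$ and $B$, each with one state, one component and self-loop probability $1/2$. Give them prototypes $1$ and $1/2$, and priors $1/4$ and $3/4$, respectively. This BHMM selects $B$ on the input $1$, selects $A$ on $11$, and selects $B$ on every input that contains a zero.

In an LLHMM with the same decisions, $A$ has positive score on $11$ and $B$ has positive score on $10$, so all parameters are finite. The logarithm of the ratio of the score of $A$ to that of $B$ is then $\alpha+\beta n_1+\delta n_0$, where $n_1$ and $n_0$ count the ones and zeros. The decisions on $1$ and $11$ force $\beta>0$. But then $A$ wins on a long enough run of ones followed by a zero, a contradiction.

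## 6. Concluding Remarks

For a finite lexicon, BHMMs with prototype entries in $(0,1)$ and LLHMMs define the same posteriors, once models with identically zero score are excluded. The harder direction amounts to scaling the log-linear weights down until they describe a random walk that may be killed, and conditioning that walk on reaching its final state. The factors left over depend either on the word alone, and go into its prior, or on the input length alone, and cancel in the posterior.

## References

Abney, S., McAllester, D., Pereira, F., 1999. Relating probabilistic grammars and automata, in: ACL '99, pp. 542–549.

Agarwal, S., Thakkar, A., 2026. Localising stochasticity in weighted automata, in: FSTTCS 2026, pp. 15:1–15:20. arXiv:2602.23805.

Azeraf, E., Monfrini, E., Pieczynski, W., 2021. On equivalence between linear-chain conditional random fields and hidden Markov chains. arXiv:2111.07376.

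Chi, Z., 1999. Statistical properties of probabilistic context-free grammars. Computational Linguistics 25, 131–160.

Doob, J.L., 1957. Conditional Brownian motion and the boundary limits of harmonic functions. Bulletin de la Société Mathématique de France 85, 431–458.

Giménez, A., Andrés-Ferrer, J., Juan, A., 2014. Discriminative Bernoulli HMMs for isolated handwritten word recognition. Pattern Recognition Letters 35, 157–168.

Goodman, J., 2002. Reduction of maximum entropy models to hidden Markov models, in: UAI '02. arXiv:1301.0570.

Heigold, G., Lehnen, P., Schlüter, R., Ney, H., 2008. On the equivalence of Gaussian and log-linear HMMs, in: INTERSPEECH '08, pp. 273–276.

Heigold, G., Ney, H., Lehnen, P., Gass, T., Schlüter, R., 2011. Equivalence of generative and log-linear models. IEEE Transactions on Audio, Speech, and Language Processing 19, 1138–1148.

Mohri, M., Riley, M., 2001. A weight pushing algorithm for large vocabulary speech recognition, in: EUROSPEECH '01.

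Smith, N.A., Johnson, M., 2007. Weighted and probabilistic context-free grammars are equally expressive. Computational Linguistics 33, 477–491.

Zhao, H., Melibari, M., Poupart, P., 2015. On the relationship between sum-product networks and Bayesian networks. arXiv:1501.01239.
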